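# The law of the threshold plot determines a bivariate tail copula up to transposition

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The rank-based estimator of the tail-dependence coefficient is usually plotted against the threshold $k$ in order to find a plateau. For bivariate iid data with continuous margins and tail copula $\Lambda$, this plot converges in law to a random sequence as the sample size grows. We ask how much of $\Lambda$ can be recovered from that sequence. If the margins are known and used in place of ranks, only the number $\Lambda(1,1)$ can be recovered. We prove that with ranks the law of the sequence determines the entire tail copula, up to an exchange of the two coordinates. No smoothness is assumed, and the joint laws at three thresholds suffice. The joint laws at two consecutive thresholds determine exactly the unordered pairs $\{\Lambda(x,y),\Lambda(y,x)\}$. Among exchangeable tail copulae, a single realization of the infinite sequence identifies $\Lambda$ almost surely.

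*Keywords:* Tail copula, Tail-dependence coefficient, Threshold plot, Ranks, Identifiability, Poisson process, Third cumulant.

## 1. Introduction

The tendency of two risks to produce extreme losses together is commonly summarized by the tail-dependence coefficient $\lambda$. Its standard estimator is the proportion of the $k$ most extreme observations in one coordinate that are also among the $k$ most extreme in the other. Schmidt and Stadtmüller (2006) study this estimator as the value at $(1,1)$ of the empirical tail copula. They choose $k$ by plotting the estimates for successive thresholds and searching for a plateau, which is expected because the tail copula $\Lambda$ is homogeneous. See also Coles, Heffernan and Tawn (1999), Frahm, Junker and Schmidt (2005), and Garcin and Nicolas (2024).

This *threshold plot* uses only the diagonal of the empirical tail copula. The diagonal of the true tail copula is the line $t\mapsto\lambda t$, and its blindness to asymmetry has motivated other measures of tail dependence (Koike, Kato and Hofert (2023)). It is therefore natural to ask: *which tail copulae produce the same threshold plot, in law?* If the true margins are used in place of ranks, all tail copulae with the same $\lambda$ give the same limiting plot. We show that for the rank-based plot the only ambiguity is the unavoidable one between $\Lambda(x,y)$ and $\Lambda(y,x)$. In particular, no parametric substitute reproduces the law of the limiting plot unless it has the correct tail copula or its transpose.

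It is known that ranking makes the law of the estimator depend on more than $\lambda$. For $k=1$ the limiting mean is the extremal concurrence probability of Dombry, Ribatet and Stoev (2018). By Theorem IV.5 of Moulton and Jiang (2018), which is stated in the language of hashing, it ranges from $\lambda/(2-\lambda)$ to $\lambda$. For $k\to\infty$, the limit theory of Schmidt and Stadtmüller has been extended by Einmahl, Krajina and Segers (2012), Bücher and Dette (2013), Bücher, Segers and Volgushev (2014), and Bücher et al. (2026). The covariance in that theory involves off-diagonal values of $\Lambda$, and it can be inverted when $\Lambda$ is smooth and exchangeable. It cannot settle the general question, since essentially different tail copulae can have the same Gaussian limit on the diagonal. Finally, the laws of *all* rank patterns determine a copula (Hoppen et al. (2013)), but the plot retains only the larger of the two ranks of each observation. We are not aware of earlier work on the inverse problem for the plot.

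Section 2 defines the limiting plot and states the main theorem. In Section 3 a moment problem recovers $\Lambda$ up to the sign of $\Lambda(x,y)-\Lambda(y,x)$ at each point. Sections 4 to 6 determine these signs, from the first-order limit where possible and from third cumulants otherwise. Section 7 treats reconstruction from a single plot. The tools for Poisson processes are stated in the Appendix.

## 2. Tail copulae and the threshold plot

We consider lower tails; upper tails are obtained by changing signs. Let $C$ be a bivariate copula whose tail copula

$$\Lambda(x,y)=\lim_{t\to\infty}tC(x/t,y/t),\qquad x,y\ge0,$$

exists. Put $\lambda=\Lambda(1,1)$, $\bar\lambda=1-\lambda$ and $\Lambda^T(x,y)=\Lambda(y,x)$. We call $\Lambda$ *exchangeable* if $\Lambda=\Lambda^T$. The function $\Lambda$ is homogeneous of degree one and 1-Lipschitz in each argument. It vanishes if $\lambda=0$ and equals $x\wedge y$ if $\lambda=1$.

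We also write $\Lambda$ for the homogeneous measure on $(0,\infty]^2\setminus\{(\infty,\infty)\}$ with this distribution function and Lebesgue margins. On $\{x<\infty\}$, the conditional law of $y$ given $x$ is that of $x\Theta$, for a fixed random variable $\Theta\in(0,\infty]$. Thus $\Lambda(s,t)=\mathbb E\min(s,t/\Theta)$ is concave, and

$$\partial_1\Lambda(s,t)=\mathbb P(s\Theta\le t)=\mathbb P(s\Theta<t)\tag{2.1}$$

wherever the derivative exists. The same statements hold with the coordinates exchanged.

In an iid sample of size $m$ with copula $C$ and continuous margins, let $N_{m,k}$ be the number of observations whose two ranks are both at most $k$. The estimator of $\lambda$ at threshold $k$ is $N_{m,k}/k$.

**Definition 1 (Threshold plot).** *Let $\Pi$ be a Poisson process with mean measure $\Lambda$. Let $\Pi_1,\Pi_2$ be its marginal counting functions, with arrival times $S_k,T_k$, and put $\Pi(s,t)=\Pi((0,s]\times(0,t])$. The threshold plot of $\Lambda$ is the sequence*

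$$N_0=0,\qquad N_k=\Pi(S_k,T_k),\quad k\ge1.$$

The sample, transformed to uniform margins and multiplied by $m$, converges as a point process to $\Pi$ (Resnick (1987), Proposition 3.21). The finite coordinates of $\Pi$ have no ties. Hence $(N_{m,k})_k$ converges to $(N_k)_k$ in finite-dimensional distributions. With known margins the corresponding limit is $(\Pi(k,k))_k$, a Poisson process of rate $\lambda$ observed at the integers.

Throughout, a tilde marks objects that belong to a second tail copula $\tilde\Lambda$.

**THEOREM 1 (Identification).** *For arbitrary bivariate tail copulae $\Lambda$ and $\tilde\Lambda$ the following are equivalent.*

*i) The plots $(N_k)$ and $(\tilde N_k)$ have the same law.*

*ii) $(N_j,N_k,N_l)$ and $(\tilde N_j,\tilde N_k,\tilde N_l)$ have the same law for all $j,k,l$.*

*iii) $\tilde\Lambda=\Lambda$ or $\tilde\Lambda=\Lambda^T$.*

The implications iii) $\Rightarrow$ i) $\Rightarrow$ ii) are clear. The remaining one is proved in Sections 3 to 6.

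## 3. Consecutive thresholds

The increments of the plot are $0$, $1$ or $2$. Put $\pi_n(u)=e^{-u}u^n/n!$ and $\pi_{-1}=0$.

**Lemma 1.** *Let $0\le n\le k$ and $j=k-n$. With $\Lambda$ and its derivatives evaluated at $(s,t)\in(0,\infty)^2$,*

$$\mathbb P(N_k=N_{k+1}=n)=\iint(1-\partial_1\Lambda)(1-\partial_2\Lambda)\,\pi_n(\Lambda)\pi_j(s-\Lambda)\pi_j(t-\Lambda)\,ds\,dt,\tag{3.2}$$

$$\mathbb P(N_k=n,N_{k+1}=n+2)=\iint\partial_1\Lambda\,\partial_2\Lambda\;\pi_n(\Lambda)\pi_{j-1}(s-\Lambda)\pi_{j-1}(t-\Lambda)\,ds\,dt.\tag{3.3}$$

PROOF. Let $(s,y)$ and $(x,t)$ be the points with $s=S_{k+1}$ and $t=T_{k+1}$. The first event means that $y>t$ and $x>s$, and that the remaining points number $n$ in $(0,s)\times(0,t)$ and $j$ in each of the strips $(0,s)\times(t,\infty]$ and $(s,\infty]\times(0,t)$. The second event means that $y<t$ and $x<s$, with remaining counts $n,j-1,j-1$. In both cases the two points are distinct. Apply the bivariate Mecke equation (A1) and (2.1). $\square$

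**THEOREM 2.** *The following are equivalent.*

*i) $(N_k,N_{k+1})$ and $(\tilde N_k,\tilde N_{k+1})$ have the same law for every $k\ge0$.*

*ii) For all $x,y\ge0$,*

$$\{\Lambda(x,y),\Lambda(y,x)\}=\{\tilde\Lambda(x,y),\tilde\Lambda(y,x)\}.\tag{3.4}$$

PROOF. Assume i). For $w\in[0,1]$ put $A(w)=\Lambda(w,1-w)$ and

$$\Phi_1=\frac{A}{1-A},\qquad\Phi_2=\frac{(w-A)(1-w-A)}{(1-A)^2},\qquad\nu(dw)=\frac{(1-\partial_1\Lambda)(1-\partial_2\Lambda)}{(1-A)^2}\,dw,$$

with the derivatives evaluated at $(w,1-w)$. Substitute $(s,t)=r(w,1-w)$ in (3.2) and integrate over $r$. This gives

$$\mathbb P(N_{n+j}=N_{n+j+1}=n)=\frac{(n+2j+1)!}{n!\,j!\,j!}\int_0^1\Phi_1^n\,\Phi_2^j\,d\nu,\qquad n,j\ge0.$$

A finite measure on $[0,1]^2$ is determined by its moments. Hence these probabilities determine the image of $\nu$ under $(\Phi_1,\Phi_2)$.

Now $A=\Phi_1/(1+\Phi_1)$, and the numbers $(w-A)/(1-A)$ and $(1-w-A)/(1-A)$ have sum $1-\Phi_1$ and product $\Phi_2$. So the image of $\nu$ under the continuous map $w\mapsto(w\wedge(1-w),A(w))$ is determined as well.

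Concavity gives $\partial_1\Lambda\le\Lambda/s$ and $\partial_2\Lambda\le\Lambda/t$. Therefore $\nu$ has positive density almost everywhere on the open set $\{A(w)<w\wedge(1-w)\}$. From the support of the image measure we thus obtain the set

$$\{A(w),A(1-w)\}\cap[0,w)\qquad\text{for every }w\in(0,1/2].\tag{3.5}$$

Let $A_-(w)\le A_+(w)$ be the ordered values of $A(w)$ and $A(1-w)$; both are at most $w$. By (3.5), $A_-=\tilde A_-$, and $|A_+-\tilde A_+|$ equals either $0$ or $w-A_-$. Since $A_-(w)/w$ is nonincreasing, the set $\{A_-<w\}$ is empty or an interval containing $1/2$. On this interval $|A_+-\tilde A_+|/(w-A_-)$ is continuous, takes only the values $0$ and $1$, and vanishes at $1/2$. Thus $A_+=\tilde A_+$, and homogeneity gives ii).

Conversely, assume ii). The set $\{\tilde\Lambda=\Lambda\}$ is symmetric about the diagonal, and the two gradients agree almost everywhere on it. On its open complement $\tilde\Lambda=\Lambda^T$. Exchanging $s$ and $t$ there shows that (3.2) and (3.3) agree for the two tail copulae. Together with the law of $N_k$, these probabilities determine the law of $(N_k,N_{k+1})$. Induction on $k$ gives i). $\square$

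**Example.** The Pareto tail copula $xy/(x+y)$ has $A(w)=w(1-w)$. Take nonzero smooth functions $h_1,h_2$ with disjoint compact supports in $(0,1/2)$ and $|h_i''|\le1$. The functions

$$w(1-w)+h_1(w)+h_2(w)\qquad\text{and}\qquad w(1-w)+h_1(w)+h_2(1-w)$$

are concave and lie between $0$ and $w\wedge(1-w)$. Each is therefore one minus a Pickands dependence function and defines a tail copula. These two tail copulae satisfy (3.4), but they are neither equal nor transposes of each other. By (4.7) below, their plots also have the same Gaussian limit.

## 4. Asymptotic distribution

Let $\mathcal D$ be the superdifferential of $\Lambda$ at $(1,1)$. It is a segment of pairs $(a,b)$ with $a,b\ge0$ and $a+b=\lambda$, and it is a single point exactly when $\Lambda$ is differentiable at $(1,1)$. Put

$$\psi^{a,b}_\tau(x,y)=\mathbf 1_{\{x\vee y\le\tau\}}-a\mathbf 1_{\{x\le\tau\}}-b\mathbf 1_{\{y\le\tau\}}.$$

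Let $W$ be the centered Gaussian process on $L^2(\Lambda)$ with $\mathbb E\,W(\psi)W(\psi')=\int\psi\psi'\,d\Lambda$. The next lemma is the Poisson version of a known limit theorem; cf. Bücher, Segers and Volgushev (2014).

**Lemma 2.** *As $K\to\infty$, jointly for finitely many $\tau>0$,*

$$\mathbb G^K_\tau:=\frac{N_{\lfloor K\tau\rfloor}-\lambda K\tau}{\sqrt K}\ \xrightarrow{d}\ \mathbb G_\tau:=\min_{(a,b)\in\mathcal D}W(\psi_\tau^{a,b}).\tag{4.6}$$

*For fixed $\tau$, every moment of $\mathbb G^K_\tau$ is bounded in $K\ge1$.*

PROOF. Put $\bar\Pi=\Pi-\Lambda$ and fix $M$. Uniformly for $|s-K\tau|,|t-K\tau|\le M\sqrt K$,

$$\bar\Pi(s,t)-\bar\Pi(K\tau,K\tau)=o_{\mathbb P}(\sqrt K).$$

Indeed, at each point of a grid of mesh $\delta\sqrt K$ this difference has variance $O(\sqrt K)$. Between grid points, monotonicity of $\Pi$ and the Lipschitz property of $\Lambda$ add at most $2\delta\sqrt K$. The same argument applies to the margins.

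With $k=\lfloor K\tau\rfloor$ we obtain $S_k-K\tau=K\tau-\Pi_1(K\tau)+o_{\mathbb P}(\sqrt K)$, the analogous relation for $T_k$, and

$$N_k=\bar\Pi(K\tau,K\tau)+\Lambda(S_k,T_k)+o_{\mathbb P}(\sqrt K).$$

On the diagonal, the derivative of $\Lambda$ in direction $(u,v)$ is $\min_{\mathcal D}(au+bv)$. The central limit theorem now gives (4.6). The moment bound follows from $|N_k-\Pi(k,k)|\le|\Pi_1(k)-k|+|\Pi_2(k)-k|$. $\square$

For $\tau\ge1$ put $p(\tau)=1-\Lambda(1,\tau)$ and $q(\tau)=1-\Lambda(\tau,1)$. Integration over $(0,1]^2$ and the two adjacent strips gives, for $(a,b),(a',b')\in\mathcal D$,

$$\int\psi_1^{a,b}\psi_\tau^{a',b'}\,d\Lambda=a(\bar\lambda+a')\,p(\tau)+b(\bar\lambda+b')\,q(\tau).\tag{4.7}$$

In particular, $W(\psi_1^{a,b})$ has variance $\bar\lambda(\lambda-2ab)$.

**Definition 2.** *A tail copula is balanced if $\mathcal D=\{(\lambda/2,\lambda/2)\}$.*

**THEOREM 3.** *Suppose that ii) of Theorem 1 holds and $0<\lambda<1$. If $\Lambda$ is balanced, then so is $\tilde\Lambda$. If $\Lambda$ is not balanced, then $\tilde\Lambda\in\{\Lambda,\Lambda^T\}$.*

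PROOF. By Theorem 2, relation (3.4) holds, and so $\tilde\lambda=\lambda$. Apply (3.4) at $(1+\delta,1-\delta)$ and let $\delta\downarrow0$. It follows that the unordered pair $\{\min_{\mathcal D}(a-b),\min_{\mathcal D}(b-a)\}$ is the same for both tail copulae. After transposing $\tilde\Lambda$ if necessary, we have $\tilde{\mathcal D}=\mathcal D$. This proves the first assertion.

Let $\Lambda$ be unbalanced. Let $\mathcal D^*$ be the set of endpoints of $\mathcal D$ at which $|a-b|$ is largest. These endpoints also maximize $\bar\lambda(\lambda-2ab)$. After transposing both tail copulae if necessary, we can fix $(a,b)\in\mathcal D^*$ with $a>b$.

For $\tau_1,\tau_2>1$ and $\theta_1,\theta_2,\delta\ge0$ consider

$$\Psi(\delta)=\lim_{z\to\infty}\frac2{z^2}\log\mathbb E\exp\{-z(\mathbb G_1+\delta\theta_1\mathbb G_{\tau_1}+\delta\theta_2\mathbb G_{\tau_2})\}.$$

The minima in (4.6) are attained at endpoints of $\mathcal D$, so the exponential is a maximum of finitely many lognormal variables. The limit therefore exists and equals the largest of the corresponding Gaussian variances. By Lemma 2 it is the same for both tail copulae. By (4.7), as $\delta\downarrow0$,

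$$\Psi(\delta)=\bar\lambda(\lambda-2ab)+2\delta\max_{(a_0,b_0)\in\mathcal D^*}\sum_{i=1}^2\theta_iF_{a_0,b_0}(p(\tau_i),q(\tau_i))+O(\delta^2),\tag{4.8}$$

where

$$F_{a_0,b_0}(p,q)=\bar\lambda(a_0p+b_0q)+\max_{(a',b')\in\mathcal D}(a_0a'p+b_0b'q).$$

Write $F=F_{a,b}$. We claim that

$$F(p,q)>F(q,p)\qquad\text{if }p>q\ge0.\tag{4.9}$$

The set $\mathcal D$ contains $(a,b)$ and lies in the segment from $(a,b)$ to $(b,a)$. Hence

$$\max_{\mathcal D}(aa'q+bb'p)\le\max\{a^2q+b^2p,\ ab(p+q)\}\le a^2p+b^2q\le\max_{\mathcal D}(aa'p+bb'q).$$

Thus $F(p,q)-F(q,p)\ge\bar\lambda(a-b)(p-q)>0$.

If $\mathcal D^*=\{(a,b)\}$, then (4.8) determines $F(p(\tau),q(\tau))$ for every $\tau>1$. Together with (3.4) and (4.9) this gives $\tilde\Lambda=\Lambda$.

Otherwise $\mathcal D$ has endpoints $(a,b)$ and $(b,a)$, and $F_{b,a}(p,q)=F(q,p)$. Put $d(\tau)=F(p(\tau),q(\tau))-F(q(\tau),p(\tau))$. By (3.4), both $|d|$ and $F(p,q)+F(q,p)$ agree for the two tail copulae. So (4.8) determines $|d(\tau_1)+d(\tau_2)|$, and therefore $d(\tau_1)d(\tau_2)$. It follows that $\tilde d=d$ everywhere or $\tilde d=-d$ everywhere. By (3.4) and (4.9), $\tilde\Lambda=\Lambda$ or $\tilde\Lambda=\Lambda^T$. $\square$

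## 5. Third cumulants of rank order statistics

In this section $\Lambda$ is balanced and $a=\lambda/2\in(0,1/2)$. Write

$$\Lambda_s=\tfrac12(\Lambda+\Lambda^T),\qquad f=\tfrac12(\Lambda-\Lambda^T).$$

By (4.7), the Gaussian limit depends on $\Lambda_s$ only. We therefore turn to third cumulants, as is done in time series analysis when covariances leave a phase undetermined (Lii and Rosenblatt (1982)).

For $g\in C_c^\infty(0,\infty)$ put $J(x)=\int_x^\infty g(\tau)\,d\tau$ and

$$\mathcal R_K(g)=\int_0^\infty g(\tau)N_{\lfloor K\tau\rfloor}\,d\tau=\int J\Big(\frac{\Pi_1(x)\vee\Pi_2(y)}K\Big)\,\Pi(dx,dy).$$

This is a rank order statistic for extreme events, with a score function that has a kink on the diagonal. Denote the joint third cumulant by $\kappa$, and put $e(t,u)=\mathbf 1_{\{t<u\}}-a$.

**THEOREM 4.** *Let $\Lambda$ be balanced with $0<\lambda<1$. There exist a sequence of real numbers $K\to\infty$, numbers $\rho_K\ge1$, a constant $\gamma\ge0$ and a continuous function $c\ge0$ on $(0,\infty)$, all depending on $\Lambda_s$ only, with the following properties.*

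*i) The function $t\,c(t)^2$ is nonincreasing. If $\gamma=0$, then $c>0$ everywhere.*

*ii) For all $g_1,g_2,g_3\in C_c^\infty(0,\infty)$, the ratio $\kappa(\mathcal R_K(g_1),\mathcal R_K(g_2),\mathcal R_K(g_3))/(K\rho_K)$ converges to*

$$\Sigma+4\iiint\big[B_f(t_1;t_2,t_3)+B_f(t_2;t_1,t_3)+B_f(t_3;t_1,t_2)\big]\prod_{i=1}^3g_i(t_i)\,dt_i,$$

*where $\Sigma$ depends only on $\Lambda_s$ and the $g_i$, and*

$$\begin{aligned}B_f(t;u,v)={}&\gamma\big[e(t,u)f(t,u)\,\partial_1f(t,v)+e(t,v)f(t,v)\,\partial_1f(t,u)\big]\\&-c(t)\,e(t,u)e(t,v)f(t,u)f(t,v).\end{aligned}$$

PROOF. a) **(Choice of the sequence)** Put

$$\omega(z)=\Lambda\{x\vee y\le1,\ |\log(x/y)|\le z\}.$$

This function depends on $\Lambda_s$ only. By (2.1) the diagonal carries no mass, so $\omega(0+)=0$.

We use the classical device of Pólya peaks. The function $(\omega(z)+z)/z^2$ is bounded on each $[\delta,\infty)$ and tends to infinity as $z\downarrow0$. Choose $z\ge\delta$ at which it is at least half its supremum over $[\delta,\infty)$, and put $K=z^{-2}$. Then $K\to\infty$ as $\delta\downarrow0$. Define $\rho_K$ and a measure $\mu_K$ on $[0,\infty)$ by

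$$\rho_K=1+\sqrt K\,\omega(1/\sqrt K),\qquad\mu_K[0,v]=\sqrt K\,\omega(v/\sqrt K)/\rho_K.$$

By construction,

$$\rho_K=o(\sqrt K),\qquad\mu_K[0,1]=1-1/\rho_K,\qquad\mu_K[0,v]\le2v^2\quad(v\ge1).\tag{5.10}$$

Pass to a subsequence along which $1/\rho_K\to\varepsilon$ and $\mu_K\to\mu$ vaguely on $[0,\infty)$. Then $\mu[0,1]\ge1-\varepsilon$. Hence i) holds with

$$\gamma=\frac{\varepsilon a(1-a)}2,\qquad c(t)=\frac1{\sqrt{4\pi\bar\lambda t}}\int\exp\Big(-\frac{tv^2}{4\bar\lambda}\Big)\,\mu(dv).$$

b) **(Decomposition)** Dividing all points by $K$ does not change their ranks. For the rest of the proof we therefore let $\Pi$ have mean measure $K\Lambda$. Put

$$U(x)=\Pi_1(x)/K-x,\qquad V(y)=\Pi_2(y)/K-y.$$

Choose $M\ge2$ such that the test functions are supported in $[1/M,M]$. Terms in which $J$ or $g$ is evaluated at an infinite coordinate are zero. Define $\Delta$ by

$$\mathcal R_K(g)=\int_{\{y<x\}}J(x+U(x))\,d\Pi+\int_{\{x<y\}}J(y+V(y))\,d\Pi+\Delta.$$

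Let $\xi=\mathbf 1_{\{y<x\}}-a$ and $\eta=\mathbf 1_{\{x<y\}}-a$. The first integral equals

$$a\sum_{i\ge1}J(i/K)+\int J(x+U(x))\,\xi\,d\Pi.$$

Expand $J(x+U)=J(x)-g(x)U+O(U^2)$. Only points with $x\le M$ or $\Pi_1(x)\le KM$ contribute. In every $L^p$ their number is $O(K)$, and by Doob's inequality the maximum of $|U|$ over them is $O(K^{-1/2})$. Given the finite first coordinates, the marks $\xi$ are independent, bounded and centered. The Marcinkiewicz–Zygmund inequality therefore shows that the second and third terms contribute $O(1)$ and $O(K^{-1/2})$ in $L^3$.

Treating the second integral in the same way, we find

$$\mathcal R_K(g)=\text{const}+L+Q+\Delta+O_{L^3}(K^{-1/2}),\tag{5.11}$$

where

$$L=\int\psi\,d\Pi,\qquad\psi=J(x)\xi+J(y)\eta=\int g(\tau)\psi^{a,a}_\tau\,d\tau,$$

$$Q=-\int\big[g(x)U(x)\xi+g(y)V(y)\eta\big]\,d\Pi.$$

Here $\mathbb EL=0$, $\|L\|_3=O(\sqrt K)$ and $\|Q\|_3=O(1)$.

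c) **(Size of $\Delta$)** Put $Z=\sup_{[0,2M]}|U|+\sup_{[0,2M]}|V|$ and $\Omega=\{Z\le1/(2M)\}$. All moments of $\sqrt KZ$ are bounded, so $\mathbb P(\Omega^c)$ decreases faster than any power of $K$. Since $|\Delta|\le3KM\|J\|_\infty$, we may replace $\Delta$ by $\Delta\mathbf 1_\Omega$ in (5.11), and we do so.

On $\Omega$, a point with $y<x$ contributes

$$\big[J(y+V(y))-J(x+U(x))\big]\,\mathbf 1_{\{y+V(y)>x+U(x)\}}\tag{5.12}$$

to $\Delta$. This is nonzero only if $x+U(x)\le M$ and $y+V(y)\ge1/M$. A nonzero contribution therefore satisfies

$$\frac1{2M}\le y<x\le2M,\qquad x-y\le Z,\qquad\log(x/y)\le2MZ,\tag{5.13}$$

and its absolute value is at most $\|g\|_\infty Z$. Points with $x<y$ are symmetric.

By (5.10), the number of points with $x\vee y\le2M$ and $|\log(x/y)|\le2Mj/\sqrt K$ has $L^6$-norm $O(j^2\sqrt K\rho_K)$, uniformly in $j\ge1$. Splitting according to $j-1\le\sqrt KZ<j$ and using Hölder's inequality gives

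$$\|\Delta\|_3\le\text{const}\cdot\rho_K\sum_{j\ge1}j^3\,\mathbb P(\sqrt KZ\ge j-1)^{1/6}=O(\rho_K).$$

Attach the index $i$ to the objects built from $g_i$. By (5.11), the cumulant in ii) equals

$$\kappa(L_1,L_2,L_3)+\sum_{\rm cyclic}\kappa(Q_1+\Delta_1,L_2,L_3)+O(\sqrt K\rho_K^2+\rho_K^3).\tag{5.14}$$

The error is $o(K\rho_K)$ by (5.10). The first term is $K\int\psi_1\psi_2\psi_3\,d\Lambda$. It depends on $\Lambda_s$ only, because each $\psi_i$ is symmetric.

d) **(The terms with $Q$)** Put

$$\alpha_i(t)=\int_{\{x\le t\}}\psi_i\,d\Lambda,\qquad\beta_i(t)=\mathbb E\big[(\xi\psi_i)(t,t\Theta)\big],$$

and let $\alpha_i^T,\beta_i^T$ be the same functions computed for $\Lambda^T$. Let $\mathbb E_\theta$ refer to the mean measure $K\Lambda_\theta$, where $d\Lambda_\theta=\exp(\theta_2\psi_2+\theta_3\psi_3)\,d\Lambda$. By (A2), $\kappa(Q_1,L_2,L_3)$ is the mixed derivative of $\mathbb E_\theta Q_1$ at $\theta=0$. By (A1), the first half of $\mathbb E_\theta Q_1$ equals

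$$-K\int g_1(x)\,\big[\Lambda_\theta((0,x]\times(0,\infty])-x+1/K\big]\,\xi\,d\Lambda_\theta.$$

Under $\Lambda$ the mark $\xi$ is centered given $x$, so the term in which both derivatives fall on the bracket vanishes. The term in which neither does is $O(1)$. Consequently

$$\frac{\kappa(Q_1,L_2,L_3)}{K\rho_K}\to-\varepsilon\int g_1\big(\alpha_2\beta_3+\alpha_3\beta_2+\alpha_2^T\beta_3^T+\alpha_3^T\beta_2^T\big)\,dt.\tag{5.15}$$

e) **(The terms with $\Delta$)** We have $\kappa(\Delta_1,L_2,L_3)=K\,\mathbb E(\Delta_1Y_K)$, where $Y_K=(L_2L_3-\mathbb EL_2L_3)/K$. Apply (A1), and parametrize the points below the diagonal as $(t,t\exp(-v/\sqrt K))$. Their contribution to $\kappa(\Delta_1,L_2,L_3)/(K\rho_K)$ is

$$\iint I_K(t,v)\,\mu_K^-(dv)\,dt.$$

Here $\mu_K^-$ is the part of $\mu_K$ coming from $\{y<x\}$. The quantity $I_K(t,v)$ is the expectation of $\sqrt K\,Y_K\mathbf 1_\Omega$ times (5.12), computed after the point has been added to $\Pi$.

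Adding a point changes $Z$ by at most $2/K$ and $L_i$ by $O(1)$. By (5.13) and the moment bounds, $I_K$ vanishes unless $t\in[1/(2M),2M]$, and $|I_K(t,v)|\le\text{const}\cdot(1+v)^{-4}$.

Put $\zeta_t=W(\mathbf 1_{\{y\le t\}}-\mathbf 1_{\{x\le t\}})$, which has variance $2\bar\lambda t$. Along any sequence $(t_K,v_K)\to(t,v)$, the mean value theorem, the central limit theorem and uniform integrability give

$$I_K(t_K,v_K)\to-g_1(t)\,\mathrm{Cov}\big((\zeta_t-tv)_+,\ W(\psi_2)W(\psi_3)\big).$$

So the convergence is locally uniform. By two Gaussian integrations by parts, this covariance is the density of $\zeta_t$ at $tv$ multiplied by $\prod_{i=2,3}\mathrm{Cov}(\zeta_t,W(\psi_i))$. It thus equals

$$\frac1{\sqrt{4\pi\bar\lambda t}}\exp\Big(-\frac{tv^2}{4\bar\lambda}\Big)\,(\alpha_2-\alpha_2^T)(t)\,(\alpha_3-\alpha_3^T)(t).$$

Above the diagonal $\zeta_t$ is replaced by $-\zeta_t$, which leaves this expression unchanged. By (5.10) and the bound on $I_K$, large values of $v$ are uniformly negligible. Hence

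$$\frac{\kappa(\Delta_1,L_2,L_3)}{K\rho_K}\to-\int g_1\,c\,(\alpha_2-\alpha_2^T)(\alpha_3-\alpha_3^T)\,dt.\tag{5.16}$$

f) **(Collecting terms)** Direct integration and (2.1) give, for almost all $(t,u)$,

$$\int_{\{x\le t\}}\psi_u^{a,a}\,d\Lambda=e(t,u)\Lambda(t,u)-at\mathbf 1_{\{t<u\}}+au\mathbf 1_{\{t>u\}},$$

$$\mathbb E\big[(\xi\psi_u^{a,a})(t,t\Theta)\big]=a(1-a)\big(\mathbf 1_{\{t<u\}}-\partial_1\Lambda(t,u)\big).$$

Integrating these against $g_i(u)$ yields $\alpha_i$ and $\beta_i$. Insert $\Lambda=\Lambda_s+f$ and $\Lambda^T=\Lambda_s-f$ into (5.15) and (5.16). The terms linear in $f$ cancel, and the terms free of $f$ go into $\Sigma$. The quadratic terms give the kernel $4B_f(t_1;t_2,t_3)$. Now ii) follows from (5.14). $\square$

## 6. The balanced case

PROOF OF THEOREM 1. Assume ii). Then (3.4) holds, and the cases $\lambda\in\{0,1\}$ are trivial. By Theorem 3 we may suppose that both tail copulae are balanced, with $0<a<1/2$.

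a) **(A functional equation)** By (3.4), $\tilde\Lambda_s=\Lambda_s$ and $|\tilde f|=|f|$. Put

$$\varphi=\tfrac12(f+\tilde f),\qquad\chi=\tfrac12(f-\tilde f).$$

These functions are antisymmetric, homogeneous and Lipschitz, and $\varphi\chi=0$. Thus

$$\mathcal A=\{r>1:\varphi(1,r)\ne0\},\qquad\mathcal B=\{r>1:\chi(1,r)\ne0\}$$

are disjoint open sets. We must show that one of them is empty. Suppose that neither is.

Theorem 4 applies to both tail copulae with the same $K,\rho_K,\gamma,c$ and $\Sigma$, and their third cumulants agree. We have $B_f(t;u,v)-B_{\tilde f}(t;u,v)=2H(t;u,v)+2H(t;v,u)$, where

$$\begin{aligned}H(t;u,v)={}&\gamma\big[e(t,u)\varphi(t,u)\,\partial_1\chi(t,v)+e(t,v)\chi(t,v)\,\partial_1\varphi(t,u)\big]\\&-c(t)\,e(t,u)e(t,v)\varphi(t,u)\chi(t,v).\end{aligned}$$

Since the $g_i$ are arbitrary,

$$\sum_{(i,j,k)}H(t_i;t_j,t_k)=0\qquad\text{for almost all }(t_1,t_2,t_3),\tag{6.17}$$

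where the sum runs over the six permutations of $(1,2,3)$. This equation is symmetric in $\varphi$ and $\chi$.

b) **(Reduction to two terms)** Let $\sigma\ge1$ be the left endpoint of a component of $\mathcal B$, so that $\chi(1,\sigma)=0$. We claim that

$$\sigma\mathcal A\subset\overline{\mathcal B}.\tag{6.18}$$

Suppose instead that $r_0\in\mathcal A$ and $r_0\sigma\notin\overline{\mathcal B}$. For $r$ near $r_0$ and $s>\sigma$ near $\sigma$, we have $r\in\mathcal A$ and $s\in\mathcal B$, and neither $r$ nor $rs$ lies in $\overline{\mathcal B}$.

Apply (6.17) to the triple $x\in(1,2)$, $y=sx$ and $z$, where either $z=ry$ or $z=x/r$. For both choices the equation holds for almost all $(x,r,s)$. The function $\chi$ vanishes near the pairs that involve $z$, so only

$$H(x;z,y)+H(y;z,x)=0$$

remains. Put $e_0=e(x,z)=e(y,z)$, which is nonzero. Antisymmetry and Euler's relation give $y\,\partial_1\chi(y,x)=x\,\partial_1\chi(x,y)-\chi(x,y)$. The equation becomes

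$$\gamma x\,\partial_1\chi(x,y)\Big[\frac{\varphi(x,z)}x+\frac{\varphi(y,z)}y\Big]=\chi(x,y)\big[(1-a)c(x)\varphi(x,z)+a\,c(y)\varphi(y,z)+\gamma E\big],\tag{6.19}$$

where $E=\varphi(y,z)/y-\{(1-a)\partial_1\varphi(x,z)+a\,\partial_1\varphi(y,z)\}/e_0$ is bounded. With $h(r)=\varphi(1,r)$,

$$\big(\varphi(x,z),\varphi(y,z)\big)=\begin{cases}\big(x\,h(rs),\ y\,h(r)\big),&z=ry,\\-z\,\big(h(r),\ h(rs)\big),&z=x/r.\end{cases}$$

c) **(The case $\gamma=0$)** Since $\chi(x,y)\ne0$, the two choices of $z$ give

$$(1-a)c(x)\,x\,h(rs)+a\,c(y)\,y\,h(r)=0,\qquad(1-a)c(x)\,h(r)+a\,c(y)\,h(rs)=0.$$

As $h(r)\ne0$, the determinant of this system vanishes:

$$(1-a)^2\,x\,c(x)^2=a^2\,y\,c(y)^2.$$

This is impossible, because $1-a>a$ and $x\,c(x)^2\ge y\,c(y)^2>0$ by Theorem 4 i).

d) **(The case $\gamma>0$)** The bracket on the left of (6.19) equals $h(r)+h(rs)$ for the first choice of $z$, and $-(h(r)+h(rs)/s)/r$ for the second. These cannot both vanish at $(r_0,\sigma)$. For $\sigma>1$ that would force $h(r_0)=0$, and for $\sigma=1$ the first equals $2h(r_0)$.

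So one of the brackets is bounded away from zero near $(r_0,\sigma)$. By (6.19), Fubini's theorem and Euler's relation, there is $\delta>0$ such that

$$\Big|\frac d{ds}\chi(1,s)\Big|\le\text{const}\cdot|\chi(1,s)|\qquad\text{for almost all }s\in(\sigma,\sigma+\delta).$$

Since $\chi(1,\sigma)=0$, Gronwall's inequality gives $\chi(1,s)=0$ on this interval. This contradicts the choice of $\sigma$, and (6.18) is proved.

e) **(Conclusion of the proof)** Let $\sigma'$ be the left endpoint of a component of $\mathcal A$. By symmetry, $\sigma'\mathcal B\subset\overline{\mathcal A}$. Together with (6.18), this shows that some interval $(\sigma\sigma',\sigma\sigma'+\delta)$ lies in $\overline{\mathcal A}\cap\overline{\mathcal B}$. Such an interval contains a point of $\mathcal A$. But $\mathcal A$ is open and disjoint from $\mathcal B$, so it does not meet $\overline{\mathcal B}$.

Hence $\mathcal B$ or $\mathcal A$ is empty, which means that $\tilde\Lambda=\Lambda$ or $\tilde\Lambda=\Lambda^T$. $\square$

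## 7. Strong consistency

Theorem 1 concerns the law of the plot. Widely separated thresholds are nearly independent, so part of that law can be estimated from a single realization. The argument follows the usual proof of the almost sure central limit theorem (Lacey and Philipp (1990)).

**THEOREM 5.** *Let $\Lambda$ be any bivariate tail copula. Then $N_k/k\to\lambda$ almost surely. If $\tau\ge1$ and $\phi:\mathbb R^2\to\mathbb R$ is locally Lipschitz with a gradient of polynomial growth, then*

$$\frac1{\log K}\sum_{k\le K}\frac1k\,\phi(\mathbb G_1^k,\mathbb G_\tau^k)\to\mathbb E\,\phi(\mathbb G_1,\mathbb G_\tau)\qquad\text{almost surely.}\tag{7.20}$$

PROOF. The first assertion follows from monotonicity and the strong laws for $S_k$, $T_k$ and $\Pi(t,t)$.

For the second we may assume $\phi\ge0$. Put $X_k=\phi(\mathbb G^k_1,\mathbb G^k_\tau)$. By Lemma 2, $\mathbb EX_k$ converges to the right-hand side of (7.20). Adding a point $(x,y)$ changes $N_j$ by at most $2$, and leaves it unchanged unless $x<S_j$ or $y<T_j$. With the notation of (A3), Hölder's inequality and Lemma 2 give

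$$\|D_{(x,y)}X_k\|_2\le\text{const}\cdot k^{-1/2}\,\mathbb P\big(x<S_{\lfloor k\tau\rfloor}\text{ or }y<T_{\lfloor k\tau\rfloor}\big)^{1/4}.$$

The right-hand side has supremum $O(k^{-1/2})$ and $\Lambda$-integral $O(k^{1/2})$. By (A3), $|\mathrm{Cov}(X_k,X_l)|\le\text{const}\cdot\sqrt{k/l}$ for $k\le l$. The average in (7.20) therefore has variance $O(1/\log K)$.

The Borel–Cantelli lemma gives convergence along $K=\lfloor\exp(n^2)\rfloor$. Since the summands are nonnegative, convergence for all $K$ follows. $\square$

**Corollary 1 (Reconstruction from one plot).** *There is a single rule which, applied to the plot $(N_k)_{k\ge1}$, almost surely returns $\Lambda$ for every exchangeable tail copula $\Lambda$. If, in addition, $\Lambda$ is differentiable at $(1,1)$ and $0<\lambda<1$, then for each $\tau\ge1$*

$$1-\frac{(1-\hat\lambda)(1+\tau)}2+\frac{\tau}{\hat\lambda(2-\hat\lambda)\log K}\sum_{k\le K}\Big(\frac{N_k}k-\frac{N_{\lfloor k\tau\rfloor}}{k\tau}\Big)^2\ \to\ \Lambda(1,\tau)\tag{7.21}$$

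*almost surely, where $\hat\lambda=N_K/K$.*

PROOF. Apply Theorem 5 to sines and cosines with rational frequencies. Almost surely, the plot determines $\lambda$ and the law of $(\mathbb G_1,\mathbb G_\tau)$ for every rational $\tau>1$. The cases $\lambda\in\{0,1\}$ are then settled.

Otherwise let $(a,b)$ be an endpoint of the symmetric segment $\mathcal D$. The derivation of (4.8) also applies when $a=b$. With $p=q$ and $(\theta_1,\theta_2)=(1,0)$ it gives

$$\Psi(\delta)=(\lambda-2ab)\big(\bar\lambda+2\delta\,p(\tau)\big)+O(\delta^2).$$

Since $\lambda-2ab>0$, we recover $p(\tau)=\bar\lambda\,\Psi'(0+)/(2\Psi(0))$. Continuity and homogeneity then give $\Lambda$.

In the differentiable case $a=b=\lambda/2$, and (4.7) yields

$$\mathbb E(\mathbb G_1-\mathbb G_\tau/\tau)^2=\frac{\lambda(2-\lambda)}\tau\Big(\frac{\bar\lambda(1+\tau)}2-p(\tau)\Big).$$

Now (7.21) follows from (7.20) with $\phi(u,v)=(u-v/\tau)^2$. $\square$

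The same formula works for the plot of an actual sample.

**Corollary 2.** *Let $\Lambda$ be exchangeable and differentiable at $(1,1)$, with $0<\lambda<1$. Suppose that $tC(x/t,y/t)-\Lambda(x,y)=O(t^{-\varrho})$ uniformly on bounded sets, for some $\varrho>0$. Let $K=K(m)\to\infty$ with $K=o(\sqrt m)$ and $K=o(m^{2\varrho/(1+2\varrho)})$. Then (7.21) holds in probability with $N_{m,k}$ in place of $N_k$.*

PROOF. Replace $m$ by an independent Poisson sample size $m'$ with mean $m$. The two plots agree up to threshold $K\tau$, unless one of the $|m-m'|$ extra observations has a rank at most $K\tau$ in the larger sample. This has probability at most $2K\tau/\sqrt m\to0$.

The rescaled Poisson sample has Lebesgue margins on $[0,m]$. For fixed $M$, the distribution function of its mean measure differs from $\Lambda$ on $[0,Mk]^2$ by $O(k(k/m)^\varrho)=o(\sqrt k)$, uniformly in $k\le K$. The proof of Lemma 2 therefore applies along every sequence $k\to\infty$ with $k\le K$. The moment and covariance bounds above hold uniformly for thresholds up to $K$.

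Thus $\hat\lambda$ is consistent, the mean of the logarithmic average converges, and its variance is $O(1/\log K)$. $\square$

*Remark.* The estimator (7.21) averages over only about $\log K$ nearly independent scales. It shows what information the plot contains and is not proposed as a competitor of the empirical tail copula.

## 8. Conclusion

The plateau of the threshold plot estimates one value of the tail copula. Because the plot is built from ranks, its law also encodes all the other values: the limiting plot determines every bivariate tail copula up to transposition, and one realization determines an exchangeable tail copula. We have not decided whether the joint laws at two arbitrary thresholds already suffice, nor when a single realization determines a non-exchangeable tail copula. Dimensions larger than two also remain open.

## A. Appendix

Let $\Pi$ be a Poisson process with $\sigma$-finite mean measure $\Lambda$. We use the following facts; see Last and Penrose (2017), Chapters 3, 4 and 18.

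**(A1) Mecke equation.** For nonnegative or integrable $h$,

$$\mathbb E\sum h(z_1,\dots,z_n,\Pi)=\int\mathbb E\,h\big(z_1,\dots,z_n,\Pi+\delta_{z_1}+\dots+\delta_{z_n}\big)\,d\Lambda^{\otimes n},$$

where the sum runs over ordered $n$-tuples of distinct points of $\Pi$.

**(A2) Exponential tilting.** Let $\psi$ be bounded, with support of finite measure. Under the density proportional to $\exp\int\psi\,d\Pi$, the process $\Pi$ is Poisson with mean measure $\exp(\psi)\,d\Lambda$. This follows from the Laplace functional. It is combined above with the identity

$$\kappa(X,L_2,L_3)=\frac{\partial^2}{\partial\theta_2\,\partial\theta_3}\,\frac{\mathbb E\,X\exp(\theta_2L_2+\theta_3L_3)}{\mathbb E\exp(\theta_2L_2+\theta_3L_3)}\bigg|_{\theta=0}.$$

**(A3) Covariance inequality.** Put $D_zX=X(\Pi+\delta_z)-X(\Pi)$. For square integrable functionals $X,Y$, the Fock space representation states that

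$$\mathbb E\,XY=\sum_{n\ge0}\frac1{n!}\,\langle\mathbb ED^nX,\mathbb ED^nY\rangle_{L^2(\Lambda^{\otimes n})}.$$

Fix the first variable $z$ in each term with $n\ge1$, and use $1/n!\le1/(n-1)!$. The Cauchy–Schwarz inequality and the same representation for $D_zX$ and $D_zY$ then give

$$|\mathrm{Cov}(X,Y)|\le\int\|D_zX\|_2\,\|D_zY\|_2\,\Lambda(dz).$$
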